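\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib,fullpage,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Sft}{Sft}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\Sp}{\mathbb{S}^p_+}
\newcommand{\K}{\mathcal{K}}

\begin{document}

\begin{center}
\LARGE\bf A Short Proof of Linear Convergence for Graphical Elastic Net Thresholding
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short, self-contained proof that the GEN-ISTA algorithm of Price, Molstad and Sherwood converges linearly. One scalar inequality shows that the update is a contraction of a matrix interval. This yields the existence of the solution, the eigenvalue bounds and the rate at once. The original theorem needs a correction, because its rate $\delta$ is computed at a step size that its hypothesis excludes, and a $2\times2$ example shows that it is false as printed. For every step size in the original range we obtain the sharp contraction constant, so we recover the printed bound for all parameter values at which it is valid in dimension $p\ge2$. A second short argument extends the range of step sizes, allows any positive definite starting value, and attains the rate $\delta$ in every problem.
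\end{abstract}

\section{Introduction}

Gaussian graphical modeling and quadratic discriminant analysis both call for estimates of precision matrices. The cluster fusion method of \citet{price20} estimates several such matrices jointly, and each of its blockwise updates computes
\begin{equation}\label{problem}
\Omega^*=\argmin_{\Omega\in\Sp}\{f(\Omega)+\gamma_1\|\Omega\|_1\},\qquad
f(\Omega)=\tr(S\Omega)-\log\det\Omega+\gamma_2\|\Omega\|_F^2 .
\end{equation}
Here $\Sp$ is the set of symmetric positive definite $p\times p$ matrices, $\|\Omega\|_1=\sum_{i,j}|\Omega_{ij}|$, and $\gamma_1,\gamma_2>0$. The matrix $S$ is symmetric and may be indefinite. Their algorithm, GEN-ISTA, is the proximal gradient iteration with step size $t>0$,
\[
\Omega^{(k+1)}=T(\Omega^{(k)}),\qquad
T(\Omega)=\Sft\{\Omega-t(S-\Omega^{-1}+2\gamma_2\Omega),\,t\gamma_1\},
\]
where $[\Sft(A,\eta)]_{ij}=\sign(A_{ij})\max(|A_{ij}|-\eta,0)$.

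To state their theorem, let $\phi(x)=x^{-1}-2\gamma_2x$, a decreasing bijection from $(0,\infty)$ to $\mathbb{R}$, and let $L_x=2\gamma_2+x^{-2}$. Their constants $0<\alpha<\beta$ are the solutions of
\[
\phi(\alpha)=\rho_1(S)+\gamma_1p,\qquad \phi(\beta)=\rho_p(S)-\gamma_1p,
\]
where $\rho_1(S)$ and $\rho_p(S)$ are the largest and smallest eigenvalues of $S$. Put $b=\beta+\sqrt p(\beta-\alpha)$. Theorem 1 of \citet{price20} asserts that if $t\le 1/L_\alpha=\alpha^2/(2\alpha^2\gamma_2+1)$, then
\begin{equation}\label{claim}
\|\Omega^{(k+1)}-\Omega^*\|_F\le\delta\,\|\Omega^{(k)}-\Omega^*\|_F,\qquad
\delta=1-\frac{2}{1+L_\alpha/L_b}=\frac{L_\alpha-L_b}{L_\alpha+L_b}.
\end{equation}
Their proof implicitly takes $\alpha I\preceq\Omega^{(0)}\preceq\beta I$.

This statement needs a correction. The factor that their argument supports is $\max\{|1-tL_\alpha|,|1-tL_b|\}$, which equals $1-tL_b$ when $t\le1/L_\alpha$. It equals $\delta$ only at $t_w=2/(L_\alpha+L_b)$, and $t_w>1/L_\alpha$. In Section \ref{short} we give a problem for which \eqref{claim} fails at every $t\le1/L_\alpha$. The theorem thus combines two assertions that must be separated: linear convergence for all $t\le 1/L_\alpha$, and the rate $\delta$ at the step size $t_w$.

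The earlier analyses proceed in stages. \citet{rolfs12} treated $\gamma_2=0$ by bounding the solution, bounding the iterates, and applying a mean value inequality to a Kronecker product Jacobian. Their Theorem 3 has the same mismatch of step sizes. \citet{price20} extended this approach through nine lemmas, using duality to locate the solution. The closest work to ours is that of \citet{atchade15}, who studied \eqref{problem} for a sample covariance matrix $S$ with the ridge penalty inside the proximal operator. Their update with step size $\tau=t/(1-2t\gamma_2)$ is in fact $T$, and their condition $\tau\le\alpha^2$ is $t\le1/L_\alpha$. In three separate results they bound the solution, confine the iterates to a spectral interval inside $[\alpha,\beta]$, and derive a linear rate. The idea that the iterates stay in $[\alpha,\beta]$ is theirs. The use of the function $x+t/x$, and the bound $p\eta$ on how far thresholding moves an eigenvalue, come from \citet{rolfs12}.

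In this article, we replace these stages with one application of Banach's fixed point theorem. The proof uses no prior bound on the solution, no duality, no Jacobian and no descent inequality. It gives the first assertion with the sharp constant $1-tL_\beta$ in place of $1-tL_b$ (Theorem \ref{main}). We then prove the second assertion (Theorem \ref{long}), which concerns step sizes outside the range of the three analyses above.

\section{Convergence Analysis}

\subsection{Overview}

We use two properties of soft thresholding, both of which can be checked entry by entry. First, $\Sft(\cdot,\eta)$ does not increase Frobenius distances. Second, $W=\Sft(A,\eta)$ if and only if $W=A-\eta Z$ for a subgradient $Z$ of $\|\cdot\|_1$ at $W$, that is, a matrix with $|Z_{ij}|\le1$ and with $Z_{ij}=\sign(W_{ij})$ whenever $W_{ij}\ne0$.

By the second property, $T(\Omega)=\Omega$ is exactly the optimality condition $\nabla f(\Omega)+\gamma_1Z=0$ for the strictly convex problem \eqref{problem}. Hence, for any $t>0$, a fixed point of $T$ in $\Sp$ is the unique solution $\Omega^*$.

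Throughout, we write
\[
m=1-2t\gamma_2,\qquad h(x)=mx+t/x=x+t\phi(x).
\]
If $X\in\Sp$ has eigenvalues $x_i$, then $h(X)=mX+tX^{-1}$ has eigenvalues $h(x_i)$. All proofs are in the Appendix.

\subsection{Linear convergence of GEN-ISTA}

We first compare one update with the function $h$.

\begin{lemma}\label{step}
Let $t>0$, and let $X,Y\in\Sp$ have eigenvalues $x_i$ and $y_j$. Then
\begin{gather}
h(X)-t\phi(\alpha)I\preceq T(X)\preceq h(X)-t\phi(\beta)I,\label{order}\\
\|T(X)-T(Y)\|_F\le\|h(X)-h(Y)\|_F\le\max_{i,j}\Bigl|m-\frac{t}{x_iy_j}\Bigr|\,\|X-Y\|_F.\label{dist}
\end{gather}
\end{lemma}

For $B\ge\beta$, let $\K_B=\{\Omega\in\Sp:\alpha I\preceq\Omega\preceq BI\}$. Our main result follows directly from the lemma.

\begin{theorem}\label{main}
Let $\gamma_1,\gamma_2>0$, $0<t\le\alpha^2/(2\alpha^2\gamma_2+1)$ and $B\ge\beta$. Then \eqref{problem} has a unique solution $\Omega^*$, and $\Omega^*\in\K_\beta$. If $\Omega^{(0)}\in\K_B$, then for all $k\ge0$ we have $\Omega^{(k)}\in\K_B$ and
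\[
\|\Omega^{(k+1)}-\Omega^*\|_F\le(1-tL_B)\,\|\Omega^{(k)}-\Omega^*\|_F .
\]
\end{theorem}

Taking $B=b$ gives the factor supported by the argument of \citet{price20}, and taking $B=\beta$ improves it. The theorem also covers their backtracking line search started at such a $t$. Indeed, the Hessian of $f$ is at most $L_\alpha\le1/t$ on the convex set $\K_B$, so the quadratic majorization holds and the first trial step is accepted.

Theorem \ref{main} gives \eqref{claim} exactly as printed whenever $1-tL_\beta\le\delta$. At $t=1/L_\alpha$ this condition is $2/L_\beta\le1/L_\alpha+1/L_b$. It holds, for example, if $6\gamma_2b^2\le1$, because $x\mapsto1/L_x$ is then increasing and convex on $(0,b]$, and $\beta\le(\alpha+b)/2$. Conversely, if $p\ge2$ and $1-tL_\beta>\delta$, Section \ref{short} shows that \eqref{claim} fails for some problem with the same $p,\alpha,\beta,\gamma_2$ and $t$.

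\subsection{Attaining the rate $\delta$}

To reach $\delta$ in every problem we need longer steps, which we hold fixed without a line search. An iterate may then have eigenvalues below $\alpha$. The next lemma shows that two consecutive iterates cannot both be small in the same direction, and this is enough.

\begin{lemma}\label{inverse}
Let $0<t\le2/(L_\alpha+2\gamma_2)$. Then $0<m<1$, and $T(X)\succeq t(1-m/2)X^{-1}$ for every $X\in\Sp$.
\end{lemma}

This range of step sizes contains $(0,1/L_\alpha]$, $t_w$ and $t_*=2/(L_\alpha+L_\beta)$.

\begin{theorem}\label{long}
Let $\gamma_1,\gamma_2>0$ and $0<t\le2/(L_\alpha+2\gamma_2)$, and let $\Omega^{(0)}\in\Sp$ be arbitrary. Put $e_k=\|\Omega^{(k)}-\Omega^*\|_F$ and $s=\max\{|1-tL_\alpha|,|1-tL_\beta|\}<1$. Then all iterates are positive definite, and there are constants $C$ and $M$, independent of $k$, such that
\[
e_k\le Cs^k,\qquad e_{k+1}\le(s+Me_k)\,e_k .
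\]
In particular, at $t=t_w$ the iterates converge linearly with rate $s=\delta$. At $t=t_*$ we have $s<\delta$, so \eqref{claim} holds for all sufficiently large $k$.
\end{theorem}

The factor $s$ has the form familiar from proximal gradient methods for globally smooth, strongly convex functions \citep{taylor18}. That theory does not apply directly, since $\nabla f$ is not Lipschitz on $\Sp$. We adapt the standard cocoercivity argument for such methods, using Lemma \ref{inverse} to obtain cocoercivity for consecutive iterates only. Section \ref{every} shows that, in general, no fixed step size gives \eqref{claim} for all $k\ge0$.

\section{Diagonal Examples}

\subsection{Overview}

Fix $p\ge2$, $\gamma_2>0$ and $0<\alpha<\beta$. For $0<\gamma_1\le\{\phi(\alpha)-\phi(\beta)\}/(2p)$, the matrix
\[
S=\diag\{\phi(\alpha)-p\gamma_1,\ \phi(\beta)+p\gamma_1,\ \ldots,\ \phi(\beta)+p\gamma_1\}
\]
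defines a problem with exactly these constants $\alpha$ and $\beta$. Define $y_j\in(\alpha,\beta)$ by $\phi(y_j)=S_{jj}+\gamma_1$. The map $T$ preserves diagonal matrices, and it sends a $j$th diagonal entry $x$ to
\begin{equation}\label{scalar}
x+t\{\phi(x)-\phi(y_j)\}=y_j+\Bigl(m-\frac{t}{xy_j}\Bigr)(x-y_j)
\end{equation}
whenever this number is positive. Hence $\Omega^*=\diag(y_1,\ldots,y_p)$. As $\gamma_1\to0$, we have $y_1\to\alpha$ and $y_p\to\beta$.

\subsection{Step sizes in the original range}\label{short}

Let $t\le1/L_\alpha$, and start from $\Omega^*$ with its last entry replaced by $\beta$. By \eqref{scalar}, that entry stays above $y_p$, and $e_{k+1}\ge(1-tL_{y_p})e_k>0$ for all $k$. Letting $\gamma_1\to0$ shows that the constant $1-tL_\beta$ in Theorem \ref{main} cannot be replaced by a smaller one depending only on $p,\alpha,\beta,\gamma_2$ and $t$.

For an explicit counterexample to the printed theorem, take
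\[
p=2,\qquad \gamma_1=1/20,\qquad \gamma_2=1/2,\qquad S=\diag(77/30,\,1/10).
\]
Then $\alpha=1/3$, $\beta=1$, $L_\alpha=10$ and $b<2$, so $L_b>5/4$ and $\delta<7/9$. Also $\phi(y_2)=3/20<\phi(10/11)$, so $y_2>10/11$ and $L_{y_2}<2.21$. For every $t\le1/10$ and every $k$, it follows that $e_{k+1}/e_k>0.779>7/9>\delta$.

\subsection{Arbitrary fixed step sizes}\label{every}

Take $p=2$ and $\gamma_2=\alpha=1/2$, and consider a sequence of problems with $\beta\to\infty$ and $\gamma_1\to0$. Then $L_{y_1}\to5$, $L_{y_2}\to1$ and $\delta\to2/3$. Suppose each problem had a step size $t$ for which \eqref{claim} held for all $k\ge0$ and all $\Omega^{(0)}\in\K_\beta$. Applying \eqref{scalar} near $\Omega^*$ gives $|1-tL_{y_j}|\le\delta$ for $j=1,2$, which forces $t\to1/3$.

Now start from $\diag(3/4,y_2)$. By \eqref{scalar}, the errors in the first entry at $k=0,1,2$ tend to $1/4$, $-1/18$ and $5/108$. Thus $e_2/e_1\to5/6>2/3$, a contradiction. The restriction to large $k$ in Theorem \ref{long} therefore cannot be removed by another choice of $t$.

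\section{Appendix}

\subsection{Proof of Lemma \ref{step}}

\begin{proof}
We have $T(X)=\Sft\{h(X)-tS,\,t\gamma_1\}=h(X)-t(S+\gamma_1Z)$ for a symmetric $Z$ with entries in $[-1,1]$. Since $\|Z\|_2\le\|Z\|_F\le p$, we get $\phi(\beta)I\preceq S+\gamma_1Z\preceq\phi(\alpha)I$, which proves \eqref{order}.

The first inequality in \eqref{dist} holds because $\Sft$ does not increase distances. For the second, let $(u_i)$ and $(v_j)$ be orthonormal eigenbases of $X$ and $Y$. Then
\[
u_i^T\{h(X)-h(Y)\}v_j=\{h(x_i)-h(y_j)\}\,u_i^Tv_j=\Bigl(m-\frac{t}{x_iy_j}\Bigr)u_i^T(X-Y)v_j .
\]
Square and sum over $i$ and $j$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}
The condition on $t$ says that $t/\alpha^2\le m$. Therefore
\begin{equation}\label{key}
0\le m-\frac{t}{xy}\le 1-tL_B<1\qquad\text{for all }x,y\in[\alpha,B].
\end{equation}
With $x=y$, this says that $h'\ge0$ on $[\alpha,B]$. So for $X\in\K_B$, \eqref{order} and $\phi(B)\le\phi(\beta)$ give
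\[
\alpha I=\{h(\alpha)-t\phi(\alpha)\}I\preceq T(X)\preceq\{h(B)-t\phi(B)\}I=BI .
\]
Thus $T$ maps the closed set $\K_B$ into itself. By \eqref{dist} and \eqref{key}, it is a contraction there with constant $1-tL_B$. Banach's theorem, applied with $B=\beta$, gives a fixed point in $\K_\beta$, which is the unique solution $\Omega^*$. The contraction applied to the pair $\Omega^{(k)},\Omega^*$ gives the stated bound.
\end{proof}

\subsection{Proof of Lemma \ref{inverse}}

\begin{proof}
The condition on $t$ says that $t/\alpha^2\le2m$. Hence $0<m<1$ and $\sigma=\sqrt{t/(2m)}\le\alpha$. For $x>0$, the three numbers $mx$, $\sigma$ and $m^2\sigma^2/x$ have geometric mean $m\sigma$, so their sum is at least $3m\sigma$. Therefore
\[
t\phi(\alpha)\le t\phi(\sigma)=3m\sigma-\sigma\le mx+\frac{m^2\sigma^2}{x}=h(x)-\frac{t(1-m/2)}{x}.
\]
Apply this to each eigenvalue of $X$ and use \eqref{order}.
\end{proof}

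\subsection{Proof of Theorem \ref{long}}

\begin{proof}
All iterates are positive definite by Lemma \ref{inverse}. We first show that the steps shrink geometrically. Put $c=1/(2-m)$ and $q=2c-m$. Since $0<m<1$, we have $c\ge m$ and $0<q=1-m(1-m)/(2-m)<1$.

Let $X=\Omega^{(k)}$, $Y=T(X)$, $D=Y-X$ and $G=t(X^{-1}-Y^{-1})$. Then $tD=XGY$ and $GXG\succeq0$, while $2cY\succeq tX^{-1}$ by Lemma \ref{inverse}. Writing $G$ in an orthonormal eigenbasis of $X$, we find
\[
2c\tr(GD)=\frac{2c}{t}\tr(GXGY)\ge\tr(GXGX^{-1})
=\frac12\sum_{i,j}\Bigl(\frac{x_i}{x_j}+\frac{x_j}{x_i}\Bigr)G_{ij}^2\ge\|G\|_F^2 .
\]
Equivalently, $\|cD-G\|_F\le c\|D\|_F$. The first inequality in \eqref{dist} now gives
\[
\|\Omega^{(k+2)}-\Omega^{(k+1)}\|_F\le\|mD-G\|_F\le\{(c-m)+c\}\|D\|_F=q\,\|\Omega^{(k+1)}-\Omega^{(k)}\|_F .
\]
So the iterates converge geometrically. In particular they are bounded, and Lemma \ref{inverse} then gives an $a>0$ with $\Omega^{(k)}\succeq aI$ for all $k$. The limit thus lies in $\Sp$. It is a fixed point of $T$ by continuity, so it equals $\Omega^*$, and $\sum_ke_k<\infty$.

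It remains to identify the rate. By Theorem \ref{main}, the eigenvalues $y_j$ of $\Omega^*$ lie in $[\alpha,\beta]$, so the eigenvalues $x_i$ of $\Omega^{(k)}$ lie in $[\alpha-e_k,\beta+e_k]$. Replacing $x_i$ by the nearest point of $[\alpha,\beta]$ changes $m-t/(x_iy_j)$ by at most $Me_k$, where $M=t/(a\alpha^2)$. The resulting number lies in $[1-tL_\alpha,1-tL_\beta]\subseteq[-s,s]$. Hence $e_{k+1}\le(s+Me_k)e_k$ by \eqref{dist}. Since $\alpha<\beta$, we have $s>0$, and
\[
e_k\le e_0s^k\prod_{j<k}\Bigl(1+\frac{Me_j}{s}\Bigr)\le Cs^k,\qquad C=e_0\exp\Bigl(\frac Ms\sum_{j\ge0}e_j\Bigr).
\]

Finally, $L_b<L_\beta<L_\alpha$. At $t=t_w$ this gives $-\delta=1-tL_\alpha<1-tL_\beta<1-tL_b=\delta$, so $s=\delta$. At $t=t_*$ it gives $s=(L_\alpha-L_\beta)/(L_\alpha+L_\beta)<\delta$, so $s+Me_k\le\delta$ for all large $k$.
\end{proof}

\end{document}
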